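# Entropic Risk-Sensitive Equilibrium Selection in Asymmetric Games under General Revision Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study long-run equilibrium selection when agents evaluate random matches by the entropic risk measure and revise by noisy best responses. Mohammadi, Gao, and Zhang determined the selected equilibrium in symmetric $2\times2$ coordination games. They left the general two-population logit case open, and with more actions they treated only best response with mutations, under strong dominance hypotheses. We first solve the two-population $2\times2$ case. An explicit formula gives both transition costs for all payoffs, risk parameters, population sizes, and noisy best-response protocols. In asymmetric stag hunts, it yields a unique threshold between maximin and payoff-dominant selection. In other games, logit selection can be non-monotone in a population's risk parameter. We then prove the $k$-action selection theorem under weaker payoff hypotheses and for all these protocols. Finally, for two sufficiently risk-seeking populations, we remove the dominance hypothesis altogether. In every generic finite bimatrix game, all these protocols select the same best-reply cycle, the beatpath winner of an explicit graph. In coordination games, it is Pareto efficient among the coordinated equilibria.

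**Keywords:** Entropic Risk, Stochastic Stability, Logit Choice, Asymmetric Games

## 1 Introduction

A randomly matched agent faces a lottery, because she does not know her opponent's action. Classical evolutionary models rank such lotteries by their expectations, and in $2\times2$ coordination games they typically select the risk-dominant equilibrium [2, 3, 4]. Sawa and Wu [5] and Nax and Newton [6] examined this prediction under other preferences. More recently, Mohammadi, Gao, and Zhang [1] studied agents who use the entropic risk measure. For symmetric $2\times2$ coordination games whose maximin and payoff-dominant equilibria differ, they showed that selection switches from the former to the latter at a single value of the risk parameter [1, Theorems 5 and 6].

Much less is known beyond symmetric two-action games. For two populations under logit choice, [1] treats games with a super-dominant equilibrium and states the general case as open. Its $k$-action result [1, Theorem 11] concerns one population under best response with mutations (BRM), and needs a strongly payoff-dominant or strongly maximin equilibrium. The subsequent work [7] allows two risk attitudes within a population, again in symmetric $2\times2$ games under BRM.

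We strengthen the selection results of [1] in three ways.

1. **Two populations, two actions.** Theorem 2 computes the transition costs exactly, which resolves the open logit case. Theorem 3 extends the threshold result to asymmetric stag hunts. Proposition 4 shows that, in other games, making one population more risk-seeking can destabilize the payoff-dominant equilibrium.
2. **Weaker hypotheses, general protocols.** Theorem 5 contains [1, Theorem 11]. It covers one or two populations and general protocols, including logit choice, under weaker payoff conditions.
3. **No dominance hypothesis.** Theorem 7 identifies what two sufficiently risk-seeking populations select in every generic finite bimatrix game.

Several earlier results are close to ours. Staudigl [8] solved the risk-neutral two-population $2\times2$ problem for the standard protocols by optimal control; payoff differences there are affine in the state. Risk-neutral games with more actions are treated in [9, 10] under a bandwagon condition, and in [11, 12] for zero off-diagonal payoffs. In particular, Young [11] obtained efficient conventions in such games. Weinstein [13] showed that rationalizability and equilibrium under extreme risk attitudes are governed by preferences over pure profiles, and Lemma 8 reflects the same phenomenon.

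We also borrow three ideas. The merging argument in Theorem 2 is the rule of Smith [14] and Sidney [15] for scheduling chains of jobs. Theorem 5 uses Ellison's radius–coradius method [16], as does [1]. The comparison of strongest paths in Theorem 7 is that of Schulze's voting rule [17].

## 2 Preliminaries

In a finite bimatrix game, player $p\in\{1,2\}$ has action set $S^p$ and receives $a^p_{jr}$ from playing $j\in S^p$ against $r\in S^{-p}$. Each action set has at least two and at most $k$ elements. Let $\Omega$ be the largest difference between two payoffs of the same player.

A *coordination game* has $S^1=S^2=\{1,\dots,k\}$ and $a^p_{ii}>a^p_{ji}$ for all $p$ and all $j\ne i$. For $k=2$, we write
$$M^p=\begin{pmatrix}a^p&b^p\\ c^p&d^p\end{pmatrix},\qquad a^p>c^p,\quad d^p>b^p.$$
The equilibrium $(i,i)$ is *payoff-dominant* if $a^p_{ii}>a^p_{jj}$ for all $p$ and $j\neq i$. It is *strictly maximin* if $\min_r a^p_{ir}>\min_r a^p_{jr}$ for all $p$ and $j\ne i$.

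For symmetric games, [1] calls $(i,i)$ *strongly payoff-dominant*, respectively *strongly maximin*, if the first, respectively second, of the following numbers is positive:
$$a_{ii}-\max_{j\ne i}\max_r a_{jr},\qquad\qquad \min_r a_{ir}-\max_{j\ne i}a_{ji}.\tag{1}$$

In the *two-population* setting, population $p$ has $N^p$ agents, action distribution $x^p$, and opponents drawn from $x^{-p}$. We put $N:=\min_pN^p$. In the *single-population* setting, the game is symmetric, the population has size $N$, and $x^{-p}=x^p=x$. When the action sets coincide, $E_i$ denotes the state in which everyone plays $i$.

## 3 Risk-Sensitive Dynamics & Stochastic Stability

### 3.1 Revision Protocols

Population $p$ has risk parameter $\beta^p\in\mathbb R$. Against an opponent distribution $y$, it values action $j$ at
$$F^p_j(y):=\frac1{\beta^p}\log L^p_j(y),\qquad L^p_j(y):=\sum_r y_re^{\beta^pa^p_{jr}},$$
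or at its expected payoff if $\beta^p=0$. Positive parameters are risk-seeking and negative ones are risk-averse. The *gap* of $j$ is
$$g^p_j(y):=\max_lF^p_l(y)-F^p_j(y)\in[0,\Omega],$$
and a *best response* is an action with zero gap. In each period, one uniformly chosen agent revises.

**Assumption 1.** At noise level $\eta>0$, a revising agent of population $p$ chooses $j$ with probability $q^{p,\eta}_j(x^{-p})>0$, where
$$\lim_{\eta\to0}-\eta\log q^{p,\eta}_j(y)=\chi\bigl(g^p_j(y)\bigr).$$
The function $\chi:[0,\infty)\to[0,\infty)$ is nondecreasing and vanishes exactly at $0$.

BRM has $\chi(g)=\mathbf 1_{\{g>0\}}$, and logit choice has $\chi(g)=g$. Throughout, a *protocol* is any rule satisfying Assumption 1.

### 3.2 A Tree Criterion

The dynamics form an irreducible finite Markov chain with stationary distribution $\mu^\eta$. A set of states is *selected* if its $\mu^\eta$-mass tends to $1$ as $\eta\to0$. For a single state, this is unique stochastic stability.

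A revision to $j$ in population $p$ has *cost* $\chi(g^p_j(x^{-p}))$. Let $C(\cdot,\cdot)$ be the least total cost of a path between two states or sets of states. A *recurrent class* is a closed communicating class of the graph of zero-cost revisions. The *potential* of a recurrent class $\mathcal E$ is the least total $C$-weight of a spanning tree on the recurrent classes that is directed toward $\mathcal E$.

**Lemma 1** ([18, Chapter 6], [3, Appendix])**.** *The union of the recurrent classes of minimum potential is selected.*

This standard result follows from the Markov chain tree formula and uses only the exponential rates in Assumption 1. It implies the following form of the radius–coradius criterion [16]. A recurrent class $\mathcal E$ is selected if
$$\max_xC(x,\mathcal E)<C(\mathcal E,\mathcal E')\quad\text{for every recurrent class }\mathcal E'\ne\mathcal E.\tag{2}$$
Indeed, in a tree rooted at $\mathcal E'$, replacing the edge out of $\mathcal E$ by $\mathcal E'\to\mathcal E$ gives a cheaper tree rooted at $\mathcal E$.

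## 4 Two-Population $2\times2$ Setting

Consider a $2\times2$ coordination game. Let $\Delta^p(z):=F^p_1-F^p_2$ when a share $z$ of the opponents plays action $1$. Differentiating $(\beta^p)^{-1}\log(1-z+ze^{\beta^ps})$ in $s$ gives
$$\Delta^p(z)=b^p-d^p+\int_{c^p-d^p}^{a^p-b^p}\frac{ze^{\beta^ps}}{1-z+ze^{\beta^ps}}\,ds,\tag{3}$$
which also holds at $\beta^p=0$. Thus $\Delta^p$ is smooth and increases strictly from $b^p-d^p<0$ to $a^p-c^p>0$. Denote its zero by $z_p$.

The only recurrent classes are $E_1$ and $E_2$, since from any state population 1 can move entirely to a best response and population 2 can follow. Put
$$\gamma_\uparrow:=C(E_2,E_1),\qquad\gamma_\downarrow:=C(E_1,E_2).$$
By Lemma 1, $E_1$ is selected if $\gamma_\uparrow<\gamma_\downarrow$, and $E_2$ is selected if $\gamma_\uparrow>\gamma_\downarrow$. Define the *cost profiles*
$$h^p_\uparrow(z):=\chi\bigl((-\Delta^p(z))_+\bigr),\qquad h^p_\downarrow(z):=\chi\bigl((\Delta^p(1-z))_+\bigr).$$
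Each is nonincreasing on $[0,1]$ and vanishes at $1$. We write $\check f$ for the greatest convex minorant of a function or finite sequence $f$.

**Theorem 2 (Exact transition costs).** *Fix any protocol, risk parameters, and population sizes. Fix a direction $\uparrow$ or $\downarrow$ and omit it from the notation. For $0\le i\le N^1$ and $0\le j\le N^2$, let $g(i):=h^2(i/N^1)$ and $f(j):=h^1(j/N^2)$. Put*
$$u_i:=\check g(i-1)-\check g(i),\qquad v_j:=\check f(j-1)-\check f(j).$$

*(I) The transition cost is*
$$\gamma=\sum_{i=1}^{N^1}\sum_{j=1}^{N^2}\min\{u_i,v_j\}.\tag{4}$$

*(II) Suppose that $\chi$ is continuous and $N^p/n\to m^p>0$ as $n\to\infty$. With $\sigma^p:=-(\check h^p)'$,*
$$\frac{\gamma}{n}\longrightarrow\Gamma:=\int_0^1\!\!\int_0^1\min\{m^1\sigma^1(y),\,m^2\sigma^2(x)\}\,dx\,dy.\tag{5}$$

*Proof.* Index states by the numbers $(i,j)$ of agents using the target action. A step increasing $i$ costs $f(j)$, and a step increasing $j$ costs $g(i)$. Call these steps horizontal and vertical.

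Given any path from $(0,0)$ to $(N^1,N^2)$, the running maxima of its two coordinates trace a monotone path. Each step of the new path corresponds to a distinct step of the old one. It costs no more than that step, because $f$ and $g$ are nonincreasing. Hence $\gamma$ is the minimum cost of a monotone path.

We next prove the lower bound. The sequences $\check f,\check g$ are nonnegative, convex, and end at zero. So $(u_i)$ and $(v_j)$ are nonnegative and nonincreasing, and
$$\check f(j)=\sum_{l>j}v_l,\qquad \check g(i)=\sum_{l>i}u_l.$$
The cost of a monotone path is at least its cost computed with $\check f,\check g$, which equals
$$\sum_{i,j}\begin{cases}v_j,&\text{if horizontal step $i$ precedes vertical step $j$},\\ u_i,&\text{otherwise.}\end{cases}\tag{6}$$
This is at least the right side of (4).

To attain the bound, merge the lists $(u_i)$ and $(v_j)$ in nonincreasing order. Keep the order within each list, and break ties in favor of horizontal steps. Then horizontal step $i$ precedes vertical step $j$ exactly when $u_i\ge v_j$, so (6) equals the right side of (4).

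On this path, horizontal step $i$ is taken at height $l=\#\{j:v_j>u_i\}$. Either $l\in\{0,N^2\}$ or $v_l>v_{l+1}$. In both cases $\check f(l)=f(l)$, since otherwise $\check f(l)$ could be raised without losing convexity. Likewise, vertical step $j$ is taken at position $\#\{i:u_i\ge v_j\}$, where $\check g=g$. The true cost of the path is therefore (6), which proves (I).

For (II), define step functions by $\sigma^1_n:=N^2v_j$ on $(\frac{j-1}{N^2},\frac j{N^2})$ and $\sigma^2_n:=N^1u_i$ on $(\frac{i-1}{N^1},\frac i{N^1})$. Then (4) reads
$$\gamma=\iint\min\{N^1\sigma^1_n(y),\,N^2\sigma^2_n(x)\}\,dx\,dy.$$
Here $-\sigma^p_n$ is the derivative of the convex minorant of the piecewise linear interpolant of $h^p$. The interpolants converge uniformly to $h^p$, so their minorants converge uniformly to $\check h^p$. By convexity, $\sigma^p_n\to\sigma^p$ almost everywhere. All these functions are nonnegative with integral $h^p(0)$, so Scheffé's lemma gives convergence in $L^1$. Since the minimum is Lipschitz in its arguments, (5) follows. ∎

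The proof applies to arbitrary continuous nonincreasing profiles that vanish at $1$. As a limit of minimum path costs, $\Gamma$ is nondecreasing in the profiles and Lipschitz in them for the uniform norm. We use both facts below.

**Remark 1.** Under BRM, (4) reduces to the formula in [1, Theorem 8]. Under risk-neutral logit choice, (5) selects the risk-dominant equilibrium. For general logit choice, (3) shows that $(\Delta^p)'$ is convex, so each profile is first convex and then concave up to its first zero. Its minorant therefore follows the profile up to one point and continues along a straight line to that zero.

**Theorem 3 (Selection under logit choice and other continuous protocols).** *Let $\chi$ be continuous, let $N^p/n\to m^p>0$, and put $\bar S(\beta^1,\beta^2):=\Gamma_\uparrow-\Gamma_\downarrow$.*

*(I) For all large $n$, $E_1$ is selected if $\bar S<0$, and $E_2$ is selected if $\bar S>0$.*

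*(II) Suppose the game is a stag hunt, that is, $a^p>c^p\ge d^p>b^p$ for $p=1,2$. Then $\bar S$ is nonincreasing in each argument. For every $\alpha\in\mathbb R$, the function $\beta\mapsto\bar S(\beta,\beta+\alpha)$ is strictly decreasing and has a unique zero $\beta^\dagger$. Thus the payoff-dominant state $E_1$ is selected above $\beta^\dagger$, and the maximin state $E_2$ is selected below it.*

*Proof.* Part (I) follows from Theorem 2 and Lemma 1.

For (II), the integral in (3) runs over $s\ge0$, so $\Delta^p$ is pointwise nondecreasing in $\beta^p$. Hence $\Gamma_\uparrow$ is nonincreasing and $\Gamma_\downarrow$ is nondecreasing in each parameter. Both are continuous, and both are positive by (5).

Now increase both parameters strictly, and mark the new quantities by a tilde. By (3), the ratio $(\tilde\Delta^p(z)-\Delta^p(z))/z$ extends to a positive continuous function on $[0,z_p]$. Since $\tilde\Delta^p$ is Lipschitz, there is $\kappa\in(0,1)$ such that
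$$\tilde\Delta^p(\kappa z)\ge\Delta^p(z)\qquad\text{for }z\in[0,z_p],\ p=1,2.$$
It follows that $\tilde h^p_\uparrow(z)\le h^p_\uparrow(\min\{z/\kappa,1\})$ on $[0,1]$. Compressing both profiles by $\kappa$ multiplies the area in (5) by $\kappa^2$ and the integrand by $1/\kappa$. Hence $\tilde\Gamma_\uparrow\le\kappa\Gamma_\uparrow$, and $\bar S$ decreases strictly.

As both parameters tend to $+\infty$, (3) gives $z_p\to0$. Thus $\Gamma_\uparrow\le m^1z_2\,\chi(\Omega)\to0$, while $\Gamma_\downarrow$ stays bounded away from zero. As both tend to $-\infty$, we have $z_p\to1$ and the roles are reversed. The zero therefore exists and is unique. ∎

Under BRM, the conditions $a^p>d^p$ and $b^p<c^p$ alone make selection monotone in each $\beta^p$ [1, Lemma 2 and Theorem 8]. Under logit choice they do not.

**Proposition 4 (Non-monotone selection).** *Under logit choice with $m^1=m^2=1$, there are a coordination game with $a^p>d^p$ and $b^p<c^p$ for $p=1,2$, and a value of $\beta^2$, such that*
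$$\bar S(0,\beta^2)<0<\bar S(12,\beta^2).$$
*Thus raising $\beta^1$ from $0$ to $12$ moves selection from the payoff-dominant equilibrium to the maximin equilibrium.*

The proof is given in Appendix A.1.

## 5 Extension: $k$-Action Setting

We now consider one or two populations with a common action set. The game need not be a coordination game.

**Definition 1 (Margins).** The *optimistic* and *pessimistic margins* of action $i$ for population $p$ are
$$\delta^{p,+}_i:=\min_{j\ne i}\min_r\bigl[\max\{a^p_{ii},a^p_{ir}\}-a^p_{jr}\bigr],\qquad
\delta^{p,-}_i:=\min_{j\ne i}\min_r\bigl[a^p_{ir}-\min\{a^p_{ji},a^p_{jr}\}\bigr].$$

In a symmetric game, these margins are at least the respective numbers in (1).

**Theorem 5 (Selection under a positive margin).** *Fix an action $i$ and nonzero risk parameters. Let $\delta^p:=\delta^{p,+}_i$ if $\beta^p>0$ and $\delta^p:=\delta^{p,-}_i$ if $\beta^p<0$. Suppose $\delta:=\min_p\delta^p>0$, and put $\lambda:=\min_p|\beta^p|$. Under any protocol, $E_i$ is selected for all sufficiently large $N$ whenever*
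$$\lambda>\frac1\delta\log\max\Bigl\{4,\ \frac{2\chi(\Omega)}{\chi(\delta/2)}\Bigr\}.\tag{7}$$
*Under BRM, $\lambda>(\log2)/\delta$ suffices.*

*Proof.* For positive numbers $\xi_r$ and a distribution $y$ with $y_i>0$,
$$\sum_ry_r\max\{\xi_i,\xi_r\}\le\xi_i+\sum_{r\ne i}y_r\xi_r\le\frac1{y_i}\sum_ry_r\xi_r.$$
Let $j\ne i$. If $\beta^p>0$, take $\xi_r=e^{\beta^pa^p_{ir}}$ to obtain $L^p_j\le e^{-\beta^p\delta}L^p_i/y_i$. If $\beta^p<0$, take $\xi_r=e^{\beta^pa^p_{jr}}$ to obtain $L^p_i\le e^{-|\beta^p|\delta}L^p_j/y_i$. In both cases,
$$F^p_i(y)-F^p_j(y)\ge\delta+\lambda^{-1}\log y_i.\tag{8}$$
So $i$ is the unique best response whenever $y_i>q:=e^{-\lambda\delta}$. In particular, $E_i$ is a recurrent class.

From any state, at most $qN+1$ revisions raise the share of $i$ in a smallest population above $q$. The state $E_i$ can then be reached at zero cost. Hence
$$\max_xC(x,E_i)\le(qN+1)\chi(\Omega).$$

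Fix $s\in(q,1)$. A path from $E_i$ to another recurrent class must lower the share of $i$ in some population to $s$ or less. Up to the first time this happens, it makes at least $(1-s)N$ revisions away from $i$. By (8), each costs at least $\chi(\delta+\lambda^{-1}\log s)$. So (2) holds for large $N$ provided that
$$(1-s)\,\chi(\delta+\lambda^{-1}\log s)>q\,\chi(\Omega).$$
Under (7), this holds with $s=1/2$. Under BRM with $q<1/2$, it holds for $s$ close to $q$. ∎

**Remark 2.** The sign of the margin decides whether $i$ withstands a fixed share of deviations. Suppose $\delta^p<0$, with the minimum attained at $(j,r)$. Let a share $\rho>e^{-|\beta^p\delta^p|}$ of the opponents play $r$ and the rest play $i$. If $\beta^p>0$, then $F^p_j>\max\{a^p_{ii},a^p_{ir}\}\ge F^p_i$. If $\beta^p<0$, then $F^p_i<\min\{a^p_{ji},a^p_{jr}\}\le F^p_j$.

For example, consider the symmetric coordination games
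$$A=\begin{pmatrix}5&3&1\\2&5&0\\0&0&5\end{pmatrix},\qquad A'=\begin{pmatrix}4&0&3\\-1&5&-1\\1&1&6\end{pmatrix}.$$
The game $A$ has no strongly maximin equilibrium, but $\delta^-_1=1$. So Theorem 5 goes beyond [1, Theorem 11] even for one population under BRM. The game $A'$ shows that the hypothesis cannot be relaxed to strict maximin.

**Proposition 6.** *In $A'$, the equilibrium $(3,3)$ is both strictly maximin and payoff-dominant. Nevertheless, under every protocol, a single population selects $E_1$ for each sufficiently negative $\beta$ and all sufficiently large $N$.*

The proof is given in Appendix A.2.

## 6 Extension: General Bimatrix Setting

When the two populations rank the equilibria differently, no equilibrium is payoff-dominant. We now determine what risk-seeking populations select in this case, and in games that have no pure equilibrium at all.

### 6.1 Model and Setup

Regard $S^1$ and $S^2$ as disjoint. Fix $\tau^1,\tau^2>0$ and let $\beta^p=t\tau^p$, where $t$ is large. For $r\in S^{-p}$, let $\mathrm{br}(r)\in S^p$ be the pure best reply to $r$, and put
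$$w_r:=\tau^p\max_{j\in S^p}a^p_{jr}.$$

**Definition 2 (Generic game).** The game is *generic* if every pure best reply is unique and the numbers $w_{r'}-w_r$ are pairwise distinct. Here $(r,r')$ ranges over all ordered pairs of distinct actions that belong to the same player.

Only payoffs in a finite union of hyperplanes are excluded. A *best-reply cycle* is a periodic orbit of $\mathrm{br}$. The cycles of length two are the strict Nash equilibria.

**Definition 3 (Invasion graph).** The *invasion graph* has vertex set $S^1\cup S^2$ and two kinds of arcs:

- an arc $r\to\mathrm{br}(r)$ of strength $+\infty$ for each $r$;
- an arc $r\to\mathrm{br}(r')$ of strength $w_{r'}-w_r$ whenever $r,r'$ belong to the same player and $w_{r'}>w_r$.

An arc of the second kind records that a few agents switching from $r$ to $r'$ can draw their opponents to $\mathrm{br}(r')$.

**Definition 4 (Beatpath winner).** The strength of a path is the least strength of its arcs. For distinct best-reply cycles $Z,Z'$, let $B(Z,Z')$ be the greatest strength of a path from $Z$ to $Z'$, or $0$ if there is none. The cycle $Z$ is a *beatpath winner* if
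$$B(Z',Z)\ge B(Z,Z')\qquad\text{for all }Z'\ne Z.$$

### 6.2 Analyses

**Theorem 7 (Risk-seeking selection in generic games).** *Every generic bimatrix game has exactly one beatpath winner $Z^*$. For every protocol and every $\Lambda\ge1$, there is $t_0$ with the following property. For each $t\ge t_0$ and all sufficiently large $N^1,N^2$ with $\Lambda^{-1}\le N^1/N^2\le\Lambda$, a single recurrent class is selected, and only actions of $Z^*$ are played in it. In particular, if $Z^*$ is a strict equilibrium, then it is uniquely stochastically stable.*

Call a nonempty set $D$ of actions *closed* if $\mathrm{br}(D)\subseteq D$. A closed set contains a cycle, and every cycle either lies in it or is disjoint from it. Let $\mathrm{out}(D)$ be the greatest strength of an arc leaving $D$, or $0$ if there is none.

The next two lemmas need only uniqueness of pure best replies. They are proved in Appendix A.3.

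**Lemma 8.** *For all large $t$, the recurrent classes correspond bijectively to the best-reply cycles. In the class $\mathcal E(Z)$, only actions of $Z$ are played.*

**Lemma 9.** *Fix $\varepsilon>0$ and $\Lambda\ge1$. There are constants $K,\kappa>0$ such that the following bounds hold for all large $t$, all $N\ge N_0(t)$, and $\Lambda^{-1}\le N^1/N^2\le\Lambda$.*

*(I) If $B(Z,Z')>0$, then $C(\mathcal E(Z),\mathcal E(Z'))\le KNe^{-tB(Z,Z')}$.*

*(II) If a closed set $D$ contains $Z$ but not $Z'$, then $C(\mathcal E(Z),\mathcal E(Z'))\ge\kappa Ne^{-t(\mathrm{out}(D)+\varepsilon)}$.*

*Proof of Theorem 7.* For $\theta\ge0$, let $D_\theta(Z)$ be the set of actions reachable from $Z$ along arcs of strength greater than $\theta$. This set is closed, and $\mathrm{out}(D_\theta(Z))\le\theta$. It contains another cycle $Z'$ exactly when $B(Z,Z')>\theta$.

We first show that there is at most one winner. Suppose that $Z\ne Z'$ are both winners, so that $\theta:=B(Z,Z')=B(Z',Z)$. Put $D:=D_\theta(Z)$ and $D':=D_\theta(Z')$.

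If $D\cap D'$ were nonempty, it would contain a cycle $Y\notin\{Z,Z'\}$. Then $B(Z',Y)>\theta$ and $B(Y,Z)\ge B(Z,Y)>\theta$. Joining these paths along the infinite arcs of $Y$ gives $B(Z',Z)>\theta$, a contradiction. Hence $D$ and $D'$ are disjoint.

If $\theta=0$, both sets contain $\mathrm{br}(\bar r)$, where $\bar r$ maximizes $w$ on $S^1$. This is impossible. If $\theta>0$, a strongest path from $Z$ to $Z'$ leaves $D$ by an arc of strength exactly $\theta$. Likewise, an arc of strength exactly $\theta$ leaves $D'$. These two arcs have different tails, which contradicts genericity.

We next show that only a winner can minimize the potential. Choose $\varepsilon>0$ so that any two distinct numbers among $0$ and the finite arc strengths differ by at least $2\varepsilon$. Suppose $Z$ is not a winner. Then some $Z'$ satisfies
$$B(Z,Z')\ge\theta+2\varepsilon,\qquad\text{where }\theta:=B(Z',Z).$$
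The set $D:=D_\theta(Z')$ contains $Z'$ but not $Z$.

Take a minimum tree rooted at $\mathcal E(Z)$. Its path from $\mathcal E(Z')$ to the root contains an edge $\mathcal E(Y)\to\mathcal E(Y')$ with $Y\subseteq D$ and $Y'\cap D=\emptyset$. Delete this edge and add $\mathcal E(Z)\to\mathcal E(Z')$. The result is a tree rooted at $\mathcal E(Y)$. By Lemma 9, the weight changes by at most
$$KNe^{-t(\theta+2\varepsilon)}-\kappa Ne^{-t(\theta+\varepsilon)},$$
which is negative once $Ke^{-t\varepsilon}<\kappa$. So $\mathcal E(Z)$ does not minimize the potential.

Some recurrent class does minimize it. By Lemma 8, a winner $Z^*$ therefore exists, and $\mathcal E(Z^*)$ is the unique minimizer. Lemma 1 completes the proof. ∎

**Corollary 10 (Coordination games).** *The following hold under every protocol, for $t$ and the population sizes as in Theorem 7.*

*(I) In a generic $k$-action coordination game, one coordinated equilibrium is selected. It depends only on the numbers $\tau^pa^p_{ii}$, and no coordinated equilibrium Pareto-dominates it.*

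*(II) In any $2\times2$ coordination game, let the $\tau^p$ be nonzero and of either sign. Put*
$$I^p:=\begin{cases}\tau^p(a^p-d^p),&\tau^p>0,\\ |\tau^p|(b^p-c^p),&\tau^p<0.\end{cases}$$
*Then $E_1$ is selected if $I^1+I^2>0$, and $E_2$ is selected if $I^1+I^2<0$.*

*Proof.* In a coordination game, the cycles are the equilibria $(i,i)$. The values $B(i,j)$ are computed from chains of equilibria with positive step strengths
$$\theta_{ij}:=\max_p\tau^p(a^p_{jj}-a^p_{ii}).\tag{9}$$

Suppose $j$ Pareto-dominates the winner $i$. Then $\theta_{il}\ge\theta_{jl}$ and $\theta_{lj}\ge\theta_{li}$ for all $l$. So a chain is not weakened by changing its start from $j$ to $i$, or its end from $i$ to $j$. This gives $B(j,i)\le B(i,j)$ and, for $l\notin\{i,j\}$,
$$B(j,l)\le B(i,l)\le B(l,i)\le B(l,j).$$
Thus $j$ is a second winner, which is impossible. This proves (I).

For (II), replacing $(a^p,b^p,c^p,d^p,\beta^p)$ by $(-c^p,-d^p,-a^p,-b^p,-\beta^p)$ turns $(F^p_1,F^p_2)$ into $(-F^p_2,-F^p_1)$. This preserves the coordination inequalities, all costs, and $I^p$. We may therefore assume $\tau^1,\tau^2>0$. Let $Z_1$ be the cycle $(1,1)$. If $I^1+I^2>0$, then
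$$B(2,1)=\max\{I^1,I^2\}>\max\{-I^1,-I^2,0\}=\mathrm{out}(Z_1).$$
Lemma 9 with small $\varepsilon$ gives $\gamma_\uparrow<\gamma_\downarrow$. The other case is symmetric. ∎

With two actions and a common risk parameter, strong risk seeking thus compares $a^1+a^2$ with $d^1+d^2$. Strong risk aversion compares $b^1+b^2$ with $c^1+c^2$.

### 6.3 Illustration

Let $\tau^1=\tau^2=1$. Consider a coordination game with equilibrium payoffs $(30,0)$, $(0,25)$, and $(16,12)$, and arbitrary negative off-diagonal payoffs. By (9),
$$\theta_{12}=25,\quad\theta_{21}=30,\quad\theta_{13}=12,\quad\theta_{23}=16,\quad\theta_{31}=14,\quad\theta_{32}=13.$$
Hence $B(1,3)=B(2,3)=16$ and $B(3,1)=B(3,2)=14$. The compromise $(3,3)$ is selected, although it is neither population's favorite and does not maximize total payoff. If its payoffs are lowered to $(11,12)$, then $B(3,1)=19>12=B(1,3)$ and $B(2,1)=30>25=B(1,2)$, so $(1,1)$ is selected.

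## 7 Concluding Remarks

We computed the transition costs of all two-population $2\times2$ coordination games and extended the $k$-action selection theorem to weaker hypotheses and general protocols. For two sufficiently risk-seeking populations, we identified the selected outcome of every generic bimatrix game.

Three questions are not settled here. First, Proposition 4 varies one risk parameter only. We do not know whether a common parameter always gives a single logit threshold when $a^p>d^p$ and $b^p<c^p$ for both populations but the game is not a stag hunt. Second, Theorem 7 concerns two populations, and we have no single-population analogue for arbitrary symmetric games. Third, we have no general rule for strong risk aversion with three or more actions. By Proposition 6, such a rule cannot be maximin selection.

## Appendix A: Deferred Proofs

### A.1 Proof of Proposition 4

Start from
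$$M^1=\begin{pmatrix}1/4&0\\0&1/4\end{pmatrix},\qquad M^2=\begin{pmatrix}\log3&0\\\log2&\log2\end{pmatrix}.$$
Since $\Delta^1(1-z)=-\Delta^1(z)$, population 1 has the same slope function $\sigma^1$ in both directions. Put $H(s):=\int_0^1\min\{s,\sigma^1(y)\}\,dy$.

For $\beta^2>0$, the function $\Delta^2$ is concave. Thus $h^2_\uparrow$ is convex, while the minorant of $h^2_\downarrow$ on $[0,1-z_2]$ is its chord. By (5),
$$\Gamma_\uparrow=\int_0^{z_2}H\bigl((\Delta^2)'(x)\bigr)\,dx,\qquad\Gamma_\downarrow=(1-z_2)\,H\Bigl(\frac{\log(3/2)}{1-z_2}\Bigr).\tag{10}$$

At $\beta^2=1$, we have $\Delta^2(z)=\log\frac{1+2z}2$. So $z_2=\frac12$ and $(\Delta^2)'\ge1$ on $[0,\frac12]$. With $s_0:=2\log\frac32\in(\frac12,1)$, this gives
$$\bar S(\beta^1,1)\ge\tfrac12\bigl(H(1)-H(s_0)\bigr).$$
For $\beta^1=12$, (3) gives $(\Delta^1)'(0)=\sinh(3)/6>1$. The minorant lies below $h^1$ and agrees with it at $0$, so $\sigma^1>1$ on an interval starting at $0$. Hence $H(1)>H(s_0)$, and $\bar S(12,1)>0$.

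Now take $\beta^2$ slightly above $1$. By continuity, $\bar S(12,\beta^2)>0$ still holds, and all arguments of $H$ in (10) still exceed $\frac12$. By (3), now $z_2<\frac12$. At $\beta^1=0$, the function $\sigma^1$ equals $\frac12$ on $(0,\frac12)$ and vanishes afterward, so $H(s)=\frac14$ for $s\ge\frac12$. Hence
$$\bar S(0,\beta^2)=\tfrac14(2z_2-1)<0.$$
Finally, add a small positive number to $a^1$ and to $c^1$. Both strict inequalities persist by continuity, and the resulting game has $a^p>d^p$ and $b^p<c^p$ for $p=1,2$. ∎

### A.2 Proof of Proposition 6

The diagonal payoffs are $4,5,6$ and the row minima are $0,-1,1$, which gives the first claim. Put $\omega:=e^\beta<1$. The best responses are the minimizers among
$$L_1=x_1\omega^4+x_2+x_3\omega^3,\qquad L_2=\frac{1-x_2}\omega+x_2\omega^5,\qquad L_3=(1-x_3)\omega+x_3\omega^6.$$

If action $2$ is a best response, then $L_2\le L_3\le\omega$, so $1-x_2\le\omega^2$. From any state, move the users of action $2$ one at a time to action $1$ or $3$, choosing a best response when possible. At most $N\omega^2+1$ of these steps have positive cost.

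Once $x_2=0$, we have $L_1\le\omega^3<L_2$ and $L_3\ge x_1\omega$. So action $1$ is a best response whenever $x_1\ge\omega^2$. Moving the users of action $3$ to action $1$ therefore takes at most $N\omega^2+1$ further costly steps. Hence
$$\max_xC(x,E_1)\le2(N\omega^2+1)\chi(\Omega).$$

Now let $|\beta|\ge4\log4$ and suppose $1-x_1\le\omega^{3/2}$. Then $L_1\le2\omega^{3/2}$, while $L_2,L_3\ge\omega/2$. So actions $2$ and $3$ have gaps at least $\frac12-\frac{\log4}{|\beta|}\ge\frac14$. Thus $E_1$ is a recurrent class, and every state of this region reaches it at zero cost. A path from $E_1$ to another recurrent class must leave the region, at cost at least $N\omega^{3/2}\chi(1/4)$.

If $\omega^{1/2}<\chi(1/4)/(2\chi(\Omega))$, then (2) holds for all large $N$. ∎

### A.3 Proofs of Lemmas 8 and 9

Let $\delta_0>0$ be the least payoff advantage of a pure best reply over another reply. Consider population $p$ facing a distribution $y$, and put $L^*:=\max_lL^p_l(y)$. For every $r\in S^{-p}$,
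$$y_re^{tw_r}\le L^*,\qquad\text{and}\qquad y_re^{\beta^pa^p_{jr}}\le e^{-\beta^p\delta_0}L^*\quad\text{if }j\ne\mathrm{br}(r).\tag{11}$$
Take $t$ so large that $ke^{-\beta^p\delta_0}\le\frac12$ for both $p$. Call an action *established* if its whole population plays it. Let $x(r)$ be the state in which $r$ and $\mathrm{br}(r)$ are established.

*Proof of Lemma 8.* By (11), every best response to $y$ equals $\mathrm{br}(r)$ for some $r$ with $y_r>0$. Hence, for each cycle $Z$, zero-cost revisions cannot leave the set $X_Z$ of states using only actions of $Z$.

A population's best responses do not depend on its own state. From any state, population 1 can therefore establish a best response $r$ at zero cost, and population 2 can then establish $\mathrm{br}(r)$. Likewise, $x(r)$ leads to $x(\mathrm{br}(r))$ at zero cost.

So every recurrent class contains all the states $x(r)$, $r\in Z$, for some cycle $Z$, and it then lies in $X_Z$. Two classes with the same cycle intersect and hence coincide. Finally, each of the disjoint closed sets $X_Z$ contains a recurrent class. ∎

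*Proof of Lemma 9(I).* We show that, if the tail of an arc is established, then its head can be established cheaply. For an infinite arc, the cost is zero.

Consider an arc $r\to j=\mathrm{br}(r')$ of strength $\theta=w_{r'}-w_r>0$, with $r,r'\in S^{-p}$. For large $t$, we have $2e^{-t\theta}\le1$. Let $\lceil2e^{-t\theta}N^{-p}\rceil$ agents switch from $r$ to $r'$, and let $\rho$ be their share. Then $L^p_j\ge\rho e^{tw_{r'}}$, whereas for $l\ne j$,
$$L^p_l\le e^{tw_r}+\rho e^{tw_{r'}}e^{-\beta^p\delta_0}\le\rho e^{tw_{r'}}.$$
So population $p$ can establish $j$ at no further cost. If $N\ge e^{t\theta}$, the total cost is at most $3\Lambda\chi(\Omega)Ne^{-t\theta}$.

A strongest path from some $r\in Z$ to some $\tilde r\in Z'$ can be chosen with at most $2k$ arcs. Start at $x(r)\in\mathcal E(Z)$, follow these arcs, and finally establish $\mathrm{br}(\tilde r)$. This reaches $x(\tilde r)\in\mathcal E(Z')$, so (I) holds with $K=6k\Lambda\chi(\Omega)$. ∎

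*Proof of Lemma 9(II).* Put $\theta:=\mathrm{out}(D)$ and $\rho:=e^{-t(\theta+\varepsilon)}$, so that $\rho\le\frac12$ for large $t$. Suppose that population $p$ faces a distribution $y$ with mass at most $\rho$ outside $D$. Let $j\in S^p\setminus D$, and choose $r_0\in D\cap S^{-p}$ with $y_{r_0}\ge1/(2k)$.

By (11), the terms of $L^p_j(y)$ with $\mathrm{br}(r)\ne j$ sum to at most $ke^{-\beta^p\delta_0}L^*$.

If $\mathrm{br}(r)=j$, then $r\notin D$ because $D$ is closed. Moreover, $w_r-w_{r_0}\le\theta$, since this difference is either nonpositive or the strength of an arc $r_0\to j$ leaving $D$. These terms therefore sum to at most
$$\rho\,e^{t\theta}e^{tw_{r_0}}\le2ke^{-t\varepsilon}L^*.$$
It follows that
$$g^p_j(y)\ge\min\Bigl\{\delta_0,\frac\varepsilon{\tau^p}\Bigr\}-\frac{\log(3k)}{t\tau^p}.$$
For large $t$, this is at least $g_0:=\frac12\min\{\delta_0,\varepsilon/\tau^1,\varepsilon/\tau^2\}$.

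A path from $\mathcal E(Z)$ to $\mathcal E(Z')$ must raise the mass outside $D$ in some population from $0$ to more than $\rho$. Up to the first time this happens, it makes more than $\rho N$ revisions to actions outside $D$. Each costs at least $\chi(g_0)$, so (II) holds with $\kappa=\chi(g_0)$. ∎
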